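# A Second-Moment Proof of Twofold Universality in the Prediction of a Noisy Individual Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual binary sequence is to be predicted from its past, which is seen through a binary symmetric channel. Weissman, Merhav and Baruch proved that every predictor which attains the finite-state predictability without noise also attains the conditional finite-state predictability almost surely, for every crossover probability below one half. A short proof of this theorem, at full strength, is given from first principles. It rests on a one-line identity for the loss and on the finiteness of a single expectation, and it uses neither martingale theory nor a concentration inequality. The same argument gives a rate of convergence and applies to symmetric channels over any finite alphabet.

## 1 Introduction

Sequential decisions about an arbitrary deterministic sequence have been studied since the work of Robbins [13] and Hannan [8] in the fifties. In 1992, Feder, Merhav and Gutman [5] took the finite-state (FS) machines as the comparison class. They defined the FS predictability of a binary sequence and constructed *universal* predictors, which attain it on every sequence.

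Weissman, Merhav and Baruch [16] placed a binary symmetric channel (BSC) between the sequence and the predictor. Their main result, Theorem 7 of [16], says that every universal predictor almost surely remains universal behind the channel. The predictor is not told the crossover probability, and is therefore called *twofold* universal.

The purpose of this paper is to give a simpler proof of that theorem. We show that the loss measured against a noisy bit equals an increasing affine function of the loss measured against the clean bit, plus an error term. The error terms are visibly bounded and uncorrelated, and nothing else about them is needed. The whole proof, including the law of large numbers that it requires, takes three paragraphs and cites no result.

The closest earlier work is [16] and its companion [15]. The plan of relating the two losses by an affine map, and then using the finiteness of the class of $S$-state machines, is theirs. In [16], the error is controlled by a martingale law of the iterated logarithm [14]. Later work treats filtering [17] and online learning from noisy feedback [9], [11], and in [9] errors of this kind are controlled by the Hoeffding–Azuma inequality [1]. The passage through the perfect squares that we use instead is classical: it is the proof of Rajchman's strong law [10], [3, Theorem 5.1.2]. We claim no new probabilistic tool. Our contribution is to reduce the theorem to a form in which this elementary device does all the work.

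The introduction of [16] also asks whether twofold universality is possible over larger alphabets. For the Hamming loss and the $q$-ary symmetric channel, our proof shows that it is. The affine relation between *expected* losses under such noise is well known in learning from noisy labels [6], [12].

Section 2 fixes notation, and Section 3 recalls the noise-free setting. Section 4 contains the theorem, its complete proof, and a comparison with the martingale proofs. Section 5 records two by-products, and Section 6 concludes.

## 2 Notation Conventions

We write $x^n=(x_1,\ldots,x_n)$, with $x^0$ the empty string, and $\mathbf x=(x_1,x_2,\ldots)$. Random sequences are written in capitals. Expectation is denoted by $E$, and addition modulo 2 by $\oplus$.

## 3 Predictability in the Noise-free Setting

A *predictor* $F$ is a sequence of maps $F_t:\{0,1\}^{t-1}\to[0,1]$, $t\ge1$. Its per-bit losses on a sequence $\mathbf y$ are

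$$
L_F(y^n)=\frac1n\sum_{t=1}^n|F_t(y^{t-1})-y_t|,\qquad L_F(\mathbf y)=\limsup_{n\to\infty}L_F(y^n).
$$

An *$S$-state predictor* has the form $F_t(y^{t-1})=f(s_t)$, where $s_1=1$ and $s_{t+1}=g(y_t,s_t)$. Here the states lie in $\{1,\ldots,S\}$ and $f$ takes values in $\{0,1\}$. Allowing $f$ to take values in $[0,1]$ would change none of the minima below, since the losses are affine in each $f(s)$.

Let $\mathcal F_S$ be the set of these predictors. We use only that $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ are finite sets of predictors, so the convention for indexing the states is immaterial. The *FS predictability* of $\mathbf y$ is

$$
\pi(\mathbf y)=\lim_{S\to\infty}\ \limsup_{n\to\infty}\ \min_{F\in\mathcal F_S}L_F(y^n). \tag{1}
$$

A predictor $P$ is *universal* if

$$
L_P(\mathbf y)\le\pi(\mathbf y)\qquad\text{for all }\mathbf y\in\{0,1\}^\infty. \tag{2}
$$

Examples are the increasing-order Markov predictor and the incremental parsing predictor of [5].

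## 4 Predictability in the Noisy Setting

A predictor that reads $\mathbf y$ but is judged against $\mathbf x$ has the losses

$$
L_F(y^n,x^n)=\frac1n\sum_{t=1}^n|F_t(y^{t-1})-x_t|,\qquad L_F(\mathbf y,\mathbf x)=\limsup_{n\to\infty}L_F(y^n,x^n).
$$

The *conditional FS predictability* of $\mathbf x$ given $\mathbf y$ is

$$
\pi(\mathbf x|\mathbf y)=\lim_{S\to\infty}\ \limsup_{n\to\infty}\ \min_{F\in\mathcal F_S}L_F(y^n,x^n). \tag{3}
$$

From now on, $\mathbf x$ is deterministic and $Y_t=x_t\oplus R_t$, where $R_1,R_2,\ldots$ are independent Bernoulli($p$) variables.

### A. Almost Sure Universality

**Theorem 1 ([16], Theorem 7)** *Let $P$ be any predictor satisfying (2). Then, for every $p\in[0,1/2)$ and every $\mathbf x\in\{0,1\}^\infty$,*

$$
L_P(\mathbf Y,\mathbf x)\le\pi(\mathbf x|\mathbf Y)\qquad\text{almost surely.}
$$

*Discussion:* Nothing is assumed about $P$ beyond (2). Its predictions may be fractional, and it need not satisfy a regret bound at any finite $n$. The best machine in (1) and (3) may also change with $n$, which makes the benchmark more demanding than the best fixed machine in $\mathcal F_S$ (cf. [4, Proposition 2]).

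*Proof:* Fix $p$ and $\mathbf x$, and put $h(u)=p+(1-2p)u$. Let $F$ be any predictor, and let $\ell_t=|F_t(Y^{t-1})-x_t|\in[0,1]$, which is a function of $R^{t-1}$. Flipping the target bit turns the loss $\ell_t$ into $1-\ell_t$, so

$$
|F_t(Y^{t-1})-Y_t|=\ell_t+R_t(1-2\ell_t)=h(\ell_t)+Z_t,\qquad\text{where } Z_t=(R_t-p)(1-2\ell_t). \tag{4}
$$

Clearly $|Z_t|\le1$. For $s<t$ we have $EZ_sZ_t=0$, because $Z_sZ_t$ is the zero-mean variable $R_t-p$ times a function of $R^{t-1}$. Hence $W_n=Z_1+\cdots+Z_n$ satisfies $EW_n^2\le n$, and

$$
E\sum_{k\ge1}\left(\frac{W_{k^2}}{k^2}\right)^2\le\sum_{k\ge1}\frac1{k^2}<\infty. \tag{5}
$$

The random series is therefore finite almost surely, so its terms tend to zero. With $k=\lfloor\sqrt n\rfloor$ we have $0\le n-k^2\le2k$, and thus $|W_n|/n\le(|W_{k^2}|+2k)/k^2\to0$. Averaging (4) over $t\le n$ now gives

$$
L_F(Y^n)=h\big(L_F(Y^n,x^n)\big)+o(1)\qquad\text{almost surely.} \tag{6}
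$$

With probability one, (6) holds simultaneously for $P$ and for the countably many FS predictors, and the $o(1)$ is then uniform over each finite set $\mathcal F_S$. Since $h$ is continuous and increasing, it commutes with $\min$, $\limsup$ and $\lim$. This gives the two equalities in

$$
h\big(L_P(\mathbf Y,\mathbf x)\big)=L_P(\mathbf Y)\le\pi(\mathbf Y)=h\big(\pi(\mathbf x|\mathbf Y)\big), \tag{7}
$$

and the inequality is (2). As $p<1/2$, the function $h$ is strictly increasing, and the theorem follows. $\square$

### B. Comparison with the Martingale Proofs

In [16], the theorem is deduced from Corollary 9, which follows from Lemma 8, which is proved in (A.1)–(A.15). The quantity $\Delta_F$ studied there equals $-W_n/(1-2p)$. It is split into two sums, the laws of their coefficients are tabulated for each value of $x_t$, the martingale property is verified, and the conditional variances are computed. Stout's law of the iterated logarithm [14] is then applied to each sum. Here the factorization of $Z_t$ in (4) replaces the splitting and the case analysis, and (5) replaces the limit theorem.

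The shortest alternatives known to us keep the martingale and invoke a lighter theorem about it.

1. One can quote a strong law for martingales, such as [7, Theorem 2.19], which [16] uses for another purpose. The citation then contains the whole probabilistic content of Theorem 1. Its usual proof requires the martingale convergence theorem and Kronecker's lemma.
2. One can use the Hoeffding–Azuma inequality [1]. Written out, this route bounds a conditional moment generating function, iterates the bound, and derives a Chernoff estimate for each tail. It then applies the Borel–Cantelli lemma along a sequence of thresholds.

The $Z_t$ are of course martingale differences, but our proof uses only their orthogonality. It involves no filtration, conditional expectation, maximal inequality or tail estimate. For $F\equiv0$ and $\mathbf x=(0,0,\ldots)$, statement (6) is the strong law for tosses of a biased coin, and our second paragraph is the textbook proof of that law. Thus an arbitrary adaptive predictor costs no more probability theory than a coin does.

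## 5 Two By-products of the Proof

Neither result of this section is needed for Theorem 1. Their proofs are in the Appendix.

### A. Rates of Convergence

**Corollary 2** *Let $\mathcal F$ be a finite set of predictors, and suppose that $L_P(y^n)-\min_{F\in\mathcal F}L_F(y^n)\le a_n$ for all $n$ and $y^n$. Then, for every $p\in[0,1/2)$ and every $\mathbf x$,*

$$
L_P(Y^n,x^n)-\min_{F\in\mathcal F}L_F(Y^n,x^n)\le\frac{a_n}{1-2p}+o(n^{-1/8})\qquad\text{almost surely.}
$$

In particular, a noise-free redundancy of $O(1/\sqrt{\log n})$ is preserved, which is the rate in Corollary 11 of [16]. The remainder is coarser than the iterated-logarithm term in Theorem 10 of [16], a separate refinement that we do not reprove.

### B. Larger Alphabets

Let the alphabet be $\{0,\ldots,q-1\}$, with $q\ge2$. A predictor now outputs a probability vector $F_t(\cdot|y^{t-1})$, and its loss against the letter $a$ is $1-F_t(a|y^{t-1})$. An $S$-state predictor puts all its mass on a letter $f(s_t)$. Definitions (1)–(3) are otherwise unchanged.

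The channel output is $Y_t=x_t+R_t \bmod q$. The $R_t$ are independent, equal to $0$ with probability $1-p$ and to each other letter with probability $p/(q-1)$.

**Theorem 3** *Universal predictors exist for every $q$. For any such predictor $P$, every $p\in[0,1-1/q)$ and every $\mathbf x$, we have $L_P(\mathbf Y,\mathbf x)\le\pi(\mathbf x|\mathbf Y)$ almost surely.*

## 6 Conclusion and Future Directions

Twofold universality holds because a symmetric channel transforms the losses of all predictors by one increasing map, up to bounded uncorrelated errors. The last equality in (7) also identifies the benchmark: almost surely,

$$
\pi(\mathbf x|\mathbf Y)=\frac{\pi(\mathbf Y)-p}{1-2p}.
$$

Second moments do not give exponential error bounds. The tightness of the large deviations exponent, which is asked about in [16], therefore calls for other methods.

## Appendix

*Proof of Corollary 2:* Replace (5) by

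$$
E\sum_{k\ge1}k^{-7/2}\,W_{k^2}^2\le\sum_{k\ge1}k^{-3/2}<\infty.
$$

Then $W_{k^2}=o(k^{7/4})$ almost surely. The bound $|W_n|\le|W_{k^2}|+2k$, with $k=\lfloor\sqrt n\rfloor$, shows that the error in (6) is $o(n^{-1/8})$. Apply this to $P$ and to each member of $\mathcal F$, take the minimum over $\mathcal F$, subtract, and divide by $1-2p$. $\square$

*Proof of Theorem 3:* Put $h(u)=p+\big(1-\frac{qp}{q-1}\big)u$, which is strictly increasing for $p<1-1/q$. For a predictor $F$, let $\ell_t=1-F_t(x_t|Y^{t-1})$. With $R^{t-1}$ held fixed, the mean of $1-F_t(Y_t|Y^{t-1})$ over $R_t$ is

$$
1-(1-p)(1-\ell_t)-\frac{p}{q-1}\,\ell_t=h(\ell_t).
$$

Let $Z_t=1-F_t(Y_t|Y^{t-1})-h(\ell_t)$. This is a difference of two numbers in $[0,1]$, so $|Z_t|\le1$. Averaging first over $R_t$ shows that $EZ_sZ_t=0$ for $s<t$. The rest of the proof of Theorem 1 applies unchanged.

Existence follows from a standard construction. For $N$ experts, $m$ rounds, and a $[0,1]$-valued loss that is convex in the prediction, the suitably tuned exponentially weighted average has total loss at most $\sqrt{(m/2)\ln N}$ above that of the best expert [2, Theorem 2.2]. Enumerate the FS predictors, each running from time 1, and cut time into blocks of lengths $1,2,3,\ldots$. On block $m$, let $P$ be this weighted average of the first $m$ predictors.

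If time $n$ lies in block $M$, then $n\sim M^2/2$. Up to time $n$, the total loss of $P$ exceeds that of any fixed FS predictor by at most

$$
O(1)+\sum_{m<M}\sqrt{(m/2)\ln m}+M=o(n).
$$

The first term covers the blocks before that predictor is included, and the last covers the current block. Each $\mathcal F_S$ is finite, so $P$ is universal. $\square$
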